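# How much can comparisons gain over random search in offline multi-objective optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teytaud proved that comparison-based algorithms need Ω(ε^{-(d-1)}) comparisons to approximate a Pareto front with d objectives within Hausdorff distance ε, while random search needs O(ε^{-d} log(1/ε)) evaluations. We determine the true complexity on a class that contains his hard problems. The class is defined by a one-sided Lipschitz condition and two bounds on the volume of nearly optimal points. With d variables, fixed confidence and ε → 0:

(i) algorithms using Pareto dominance need Θ(ε^{-(d-1/d)}) evaluations, even when comparisons are free, whereas algorithms reading the fitness values need Θ(ε^{-(d-1)});

(ii) algorithms comparing the objectives one by one still need Ω(ε^{-(d-3/(d+2))}) evaluations.

We also treat n > d variables. In that case, if the upper bound on the volume is dropped, random search is optimal among all algorithms, logarithmic factor included.

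## 1 Introduction

An offline multi-objective optimizer must find points whose fitness values nearly dominate the whole Pareto front. Many evolutionary algorithms attempt this using only comparisons between individuals. Teytaud [1] asked how much better than random search they can be. For d objectives and precision ε, he gave two bounds.

**Upper bound [1, Theorem 1].** If the fitness of a random point has a density bounded from below on the dominated region, random search needs O(ε^{-d} log(1/ε)) evaluations. We call this assumption the *density hypothesis*.

**Lower bound [1, Theorem 2].** There is a family 𝒫 of problems with d variables such that comparison-based algorithms need Ω(ε^{-(d-1)}) comparisons on any class containing 𝒫.

These bounds leave room for a speed-up by a factor 1/ε, however large d is. Moreover, the lower bound counts bits, so it does not directly address the case where evaluations are expensive and comparisons are cheap.

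The exponent d−1 cannot be raised on 𝒫 alone, where bisection along the lines of a grid attains it up to a logarithm. We work with a class ℱ of problems with n ≥ d variables, defined below, which contains 𝒫 when n = d. On ℱ, random search keeps the above rate. For n = d, an algorithm that reads the fitness values attains exactly the order ε^{-(d-1)}, so any further cost is due to the use of comparisons.

Put

$$M=\varepsilon^{-d}\ \text{ if } n=d,\qquad M=\varepsilon^{-d}\log(1/\varepsilon)\ \text{ if } n>d,$$

$$\theta=1+\frac{k(d-1)}{d+k-2},\qquad k=\lfloor d/2\rfloor .$$

We have θ > (d+2)/3, and θ = 2 for d = 2, 3. The table gives the numbers of evaluations required on ℱ, at fixed confidence and for ε → 0.

| Information used | n = d ≥ 2 | n > d ≥ 2 |
|---|---|---|
| none (random search) | Θ(ε^{-d} log(1/ε)) | Θ(M) |
| **Pareto dominance** | **Θ(ε^{-(d-1/d)})** | **Θ(M^{1-1/(nd)})**, up to a logarithm if d = 2 |
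| comparisons of each objective | Ω(ε^{-(d-1/θ)}) | Ω(ε^{-d(1-1/(nθ))}) |
| fitness values | Θ(ε^{-(d-1)}) | Θ(M^{1-1/n}) |

The dominance row is the main result. Up to logarithms, the best possible speed-up over random search is ε^{-1/n}, which is at most ε^{-1/d}.

Section 2 proves the upper bounds and Section 3 the lower bounds. Section 4 discusses the assumptions and what remains open.

### State of the art

The lower bound of [1] extends an entropy argument for one objective [2]. Comparison-based bounds for smaller families of multi-objective problems appear in [3]. Worst-case optimal methods for Lipschitz objectives are studied in [4], and tree searches using fitness values in [5]. We know of no earlier work that determines the cost of dominance-based search under volume conditions.

Several of our tools are standard. Counting the nearly optimal cells of a branch-and-bound tree goes back at least to [6]; see also [7]. Conditions on the volume of nearly optimal sets are used for one objective in [8, 9]. Random sampling restricted to the points that can still be optimal appears in [10], and with ranks in [11]. Ranking an individual by its number of dominators is due to Fonseca and Fleming [12]. Hiding bumps in random cells is the usual method for randomized lower bounds [13]. The value-based row of the table follows from such ideas and serves as a point of reference.

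Two ingredients are specific to this paper. One is a pruning rule that extracts metric information from counts of dominators. The other is a pair of deformations that bring a region close to the front without changing any comparison.

### Notations and definitions

Let n ≥ d ≥ 2 and D = [0,1]^n. We write μ for Lebesgue measure, ‖·‖ for the maximum norm and **1** = (1,…,1). Inequalities between vectors are coordinatewise.

A problem is a measurable map f : D → [0,1]^d with compact image, to be maximized. A vector y *dominates* y′ if y ≥ y′ and y ≠ y′. The *Pareto points* are the non-dominated elements of f(D). The *dominated region* is the set of vectors of [0,1]^d that lie below some value of f.

As in [1], the error is the Hausdorff distance between this region and the region dominated by the evaluated points. We use the maximum norm, which changes only constants. The error is then at most ε if and only if

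$$\text{for every Pareto point } z,\ \text{ some evaluated } x \text{ has } f(x)\ge z-\varepsilon\mathbf 1. \tag{1}$$

Define

$$\Gamma_f(y)=\max_{z\in f(D)}\min_i\,(z_i-y_i),\qquad \operatorname{gap}_f(x)=\Gamma_f(f(x))\ge 0 .$$

The maximum is attained at a Pareto point. The function Γ_f is non-increasing, vanishes at Pareto points, and satisfies Γ_f(y+t**1**) = Γ_f(y) − t.

The class ℱ = ℱ(L,q,Q) is defined by three conditions.

- **(A1)** If x ≤ x′, then f(x′) ≤ f(x) + L‖x′−x‖**1**.
- **(A2)** μ{x : ‖f(x)−z‖ ≤ t} ≥ qt^d for every Pareto point z and every 0 < t ≤ 1.
- **(A3)** μ{x : gap_f(x) ≤ t} ≤ Qt for every t > 0.

We write ℱ₀ for the class defined by (A1) and (A2) alone. Every L-Lipschitz map satisfies (A1). Condition (A2) is the small-ball estimate that the density hypothesis serves to provide. Condition (A3) says that nearly optimal points are rare.

The problems of 𝒫 have n = d, with f(x) = x on the subgraph of a decreasing 1-Lipschitz function that is at least 1/4, and f(x) = 0 elsewhere. They satisfy (A1) with L = 1 and (A2) with q = 4^{-d}. Within the subgraph, the set {gap ≤ t} meets each line parallel to **1** in a segment of length O(t), and outside it the gap is at least 1/4. Hence (A3) holds too.

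Algorithms are adaptive and randomized, and are of three kinds.

- A *dominance-based* algorithm can ask whether one evaluated point dominates another.
- A *rank-based* algorithm can compare two evaluated points on any single objective.
- A *value-based* algorithm reads f(x) exactly.

Comparisons with the zero vector are also allowed, as in [1]. Fix δ ∈ (0,1). We denote by T_dom ≥ T_rank ≥ T_val the least numbers of evaluations with which such algorithms achieve (1) with probability at least 1−δ on every problem of a class.

Throughout, ε is small enough, and implied constants may depend on n, d, δ, L, q, Q. Lower bounds and the inclusion 𝒫 ⊂ ℱ assume that L, Q and 1/q exceed a constant depending only on n and d.

## 2 Upper bounds for dominance-based search

For a dyadic cube C ⊂ D, let x_C be its lowest corner. Algorithm 1 discards a cube when many random points dominate that corner. Its parameters are an integer Λ = Θ(log(1/ε)), with a large constant, and a dyadic number r = Θ(M^{-1/n}), with a small constant.

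> **Algorithm 1: pruning by dominators.**
>
> Initially D is the only survivor. For h = 1/2, 1/4, …, r:
>
> 1. Split the survivors into *candidate* cubes of side h, and evaluate their lowest corners.
> 2. Evaluate a list W of N_h = ⌊Λ/(8Q(L+1)h)⌋ independent uniform points.
> 3. Let g be the power of 2 with h^{1/d} ≤ g < 2h^{1/d}. Call the dyadic cubes of side g *blocks*. Give each block containing candidates its own copy of W.
> 4. For each candidate C, scan the copy belonging to its block, deleting from it each scanned point that fails to dominate x_C. Discard C as soon as Λ dominators are found. If the list ends first, C survives.
>
> Finally, evaluate one independent uniform point in each survivor.

**Theorem 1.** *For n ≥ d ≥ 2, T_dom(ℱ) = O(M^{1-1/(nd)}). This is achieved with O(M^{1-1/(nd)} log(1/ε)) comparisons.*

**Proof.** By (A1),

$$\operatorname{gap}(x)\le \operatorname{gap}(x')+L\|x'-x\|\qquad\text{whenever } x\le x'. \tag{2}$$

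*First step: two likely events.* Fix a level h. By (A3), the expected number of points of W with gap at most (L+1)h is at most Λ/8. With probability at least 1−e^{-Λ}, there are fewer than Λ of them.

Define A by qA^d = 32Q(L+1). Call a block B *deep* if gap(x_B) > (A+L)g. For a deep block we have Ag < 1, and some Pareto point z satisfies z > f(x_B) + (A+L)g**1**. By (A1), any w with ‖f(w)−z‖ ≤ Ag dominates all points of B. By (A2), such w have measure at least 32Q(L+1)h, so their expected number in W is at least 2Λ. With probability at least 1−e^{-Λ/4}, there are at least Λ of them.

The number of levels and blocks is polynomial in 1/ε. We can therefore assume, with probability at least 1−δ/2, that all these events occur.

*Second step: good cubes survive.* Suppose that a candidate C contains a point of gap at most h. By (2), its corner has gap at most (L+1)h, and so does every dominator of this corner. Hence C survives. Consequently, the final survivors cover {gap ≤ r}.

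*Third step: the cost.* The Λ common dominators of a deep block are never deleted from its list, so all its candidates are discarded. By Lemma 1 below, only O(g^{1-n}) blocks are not deep. There are thus O(gh^{-n}) survivors at level h.

The block side at the preceding level is g or 2g. Hence there are also O(gh^{-n}) candidates, lying in O(g^{1-n}) blocks. The total number of evaluations is

$$\sum_h O\big(h^{1/d-n}+\Lambda/h\big)=O(r^{1/d-n})=O\big(M^{1-1/(nd)}\big).$$

At a given level, each candidate causes at most Λ successful comparisons, and each block at most N_h unsuccessful ones. Since n−1 ≥ n/d, we have g^{1-n}/h ≤ gh^{-n}. The level therefore costs O(Λgh^{-n}) comparisons. We stop the algorithm if it exceeds these budgets.

*Fourth step: the precision.* If n = d, take Lr ≤ ε. Every Pareto point has a preimage in a survivor, and the corner of that survivor gives (1) by (A1).

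If n > d, take an (ε/2)-net of the set of Pareto points, of size O(ε^{-d}). For z in this net, let S = {x : ‖f(x)−z‖ ≤ ε/2}. Its points have gap at most ε/2 ≤ r, so the survivors cover S. The final sample misses S with probability at most

$$\prod_C\big(1-\mu(S\cap C)r^{-n}\big)\le \exp\big(-q(\varepsilon/2)^d r^{-n}\big).$$

This is at most ε^{2d} when the constant in r is small. A union bound over the net gives (1). ∎

**Lemma 1.** *For a > 0, at most (n+Q(a+L))h^{1-n} dyadic cubes C of side h have gap(x_C) ≤ ah.*

**Proof.** At most nh^{1-n} cubes touch a face {x_i = 0}. For any other such cube, C − h**1** lies in D, and by (2) its points have gap at most (a+L)h. These translates have disjoint interiors, so (A3) bounds their number. ∎

We also record the rates with which Theorem 1 should be compared.

**Proposition 1.**

*(i) Uniform random search needs Θ(ε^{-d} log(1/ε)) evaluations, both on ℱ and on ℱ₀.*

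*(ii) T_dom(ℱ₀) = O(M).*

*(iii) T_val(ℱ) = O(M^{1-1/n}).*

**Proof.** (i) The upper bound follows from (A2) and a union bound over the above net.

For the lower bound, let f(x) = (x₁,…,x_d) when x₁+…+x_d ≤ 1, and f(x) = 0 otherwise. This problem belongs to ℱ. There are Ω(1/ε) Pareto points z for which the sets {f ≥ z−ε**1**} are disjoint and have the same measure Θ(ε^d). With cε^{-d} log(1/ε) samples and c small, each set is missed with probability at least ε^{1/2}. These events are pairwise negatively correlated. By Chebyshev's inequality, one of them occurs with probability tending to 1.

(ii) Use random search if n > d, and a grid of mesh ε/L if n = d.

(iii) Replace steps 2–4 by the following rule: discard C if some candidate corner w has f(w) > f(x_C) + (L+1)h**1**. By (2), cubes containing a point of gap at most h survive. Hence every Pareto point lies below f(w) + Lh**1** for some candidate corner w. Every survivor therefore has gap(x_C) ≤ (2L+1)h, and by Lemma 1 there are O(h^{1-n}) survivors. The fourth step is unchanged. ∎

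## 3 Lower bounds for all comparison-based algorithms

All our hard problems come from one construction. We use values in [−1,1]^d, with dominated regions taken in that cube. The map y ↦ (y+**1**)/4 restores the original convention and changes only constants. The reference vector for comparisons is thus −**1**. In the constructions, implied constants depend only on n and d.

Unless stated otherwise, set

$$K=b=1\ \text{ if } n=d,\qquad K=\lceil\varepsilon^{-1/(2n)}\rceil,\quad b=\lfloor\tfrac12\log_2K\rfloor\ \text{ if } n>d,$$

and let r = 6d(ε^d/b)^{1/n}. Then r^{-n} = Θ(M) and r ≥ 6dε. The numbers ζ_a = 1/2 + 2(a−1)ε/r, for 1 ≤ a ≤ K, belong to [1/2, 3/4].

Take m disjoint open cubes of side 2r in D, called *cells*. Label them uniformly at random, subject to each label 1,…,K being used exactly b times. These cells are *active*. All other cells, and all points outside the cells, have label 0.

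A *carrier* is a map G : D → [−1,1/2]^d together with *anchors* z₁,…,z_K ∈ [−1/2,1/2]^d. It may depend on the labels, and it must satisfy the following conditions.

- **(P1)** G is O(1)-Lipschitz.
- **(P2)** Γ_G(z_a) = 0, and r**1** ≤ z_a − G ≤ 6r**1** on the cells with label a. For a ≠ a′, some coordinate of z_a − z_{a′} is at least 2ε.
- **(P3)** μ{‖G−z‖ ≤ t} = Ω(t^d) for t ≤ 1, whenever z is an anchor or a Pareto point of G.

Let p_a = z_a + 2ε**1**. The *planted problem* f equals G outside the active cells. On a cell with label a and centre c, it is

$$f=(1-\tau)G+\tau\,(p_a-6d\varepsilon\,\xi),\qquad \tau=\min\Big\{1,\,2-\frac{2\|x-c\|}{r}\Big\},\qquad \xi=\Big(\frac{|x_i-c_i|}{r}\Big)_{i\le d}. \tag{3}$$

We use two facts, proved at the end of this section. By Lemma 2, f belongs to ℱ₀, inherits (A3) from G, and can be solved only by visiting every non-zero label. By Lemma 3, finding every such label by inspecting cells takes Ω(m) inspections.

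**Theorem 2 (dominance).** *For n ≥ d ≥ 3, T_dom(ℱ) = Ω(M^{1-1/(nd)}). The bound holds already for the Lipschitz problems in ℱ.*

The idea is as follows. A hidden optimum needs a surrounding region that is already close to the front, and the approach to this region must be invisible. We make the first objective invisible over a whole range of values, by letting two other objectives be exactly opposed there.

**Proof.** *First step: the carrier.* Put

$$g=r^{1/d},\qquad \rho(x)=\max_{i\le d}x_i,\qquad \psi(x)=\min\{x_1,\rho(x)^d\}.$$

Place m = Θ(gr^{-n}) = Θ(M^{1-1/(nd)}) cells in the region {g/16 ≤ x₁ ≤ g/8, x₂ ≥ 1/2}. Let E be the union of the active cells.

Independently of the labels, draw α uniformly from {α ∈ [0,1]^n : Σα_i = 1, α₂ ≥ 0.9}, and put ζ(x) = Σα_i x_i. Let σ₂ = 1, σ₃ = −1, and σ_i = 0 for i > 3. Define G = −H, where

$$H_1=\min\{\psi,\ r+2\operatorname{dist}(x,E)\},$$

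$$H_i=\min\Big\{\rho,\ \max\big\{\psi,\ \tfrac g2+3\min(\psi,r)+\sigma_i r\zeta\big\}\Big\}\qquad(2\le i\le d).$$

The anchors are

$$z_a=-\big(0,\ \tfrac g2+r\zeta_a,\ \tfrac g2-r\zeta_a,\ \tfrac g2,\dots,\tfrac g2\big).$$

Let Z = {r ≤ ψ ≤ g/4}. This set contains all the cells. On Z we have ρ ≥ g. Since r = o(g), it follows that

$$H_1\in[r,g/4],\qquad H_i=\tfrac g2+3r+\sigma_i r\zeta\quad(i\ge2)\qquad\text{on } Z. \tag{4}$$

On E we have H₁ = r.

Outside Z we have H₁ = ψ. This is clear if ψ < r. If ψ > g/4, then x₁ > g/4, and 2 dist(x,E) ≥ 2(x₁−g/8) ≥ x₁ ≥ ψ.

*Second step: the conditions.* Condition (P1) is clear. Since G ≤ 0 and G(0) = 0, the origin is the only Pareto point, and Γ_G(y) = min_i(−y_i). Together with (4) and H₁ = r on E, this gives (P2).

We have ‖G‖ ≤ ρ and μ{ρ ≤ t} = t^d, which gives (P3) at the origin. For an anchor z_a, let t ≤ 0.1 and x₁ ≤ t. Whatever the coordinates other than x₂ are, there is an interval of length t of values x₂ ∈ [0.4,1] on which |ζ−ζ_a| ≤ t. At these points ‖G−z_a‖ ≤ 4t. They have measure t² ≥ t^d, so (P3) holds.

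Finally, H_i ≥ ψ ≥ H₁ for i ≥ 2, so gap_G = H₁. We have μ{ψ ≤ t} ≤ 2t. The sets {H₁ ≤ t} and {ψ ≤ t} can differ only for r ≤ t ≤ g/4. In that range, their difference has measure at most

$$Kb\,(2r+t)^n\le 3^nKb\,g^{n-1}t=O(t).$$

Thus G satisfies (A3), and f ∈ ℱ by Lemma 2.

*Third step: comparisons reveal only labels.* Fix the random seed of the algorithm. Its choices are functions of finite strings of answers, so all points that it can ever evaluate lie in a countable set independent of α. Almost surely ζ is injective on this set. Fix such an α.

Call a point *masked* if it lies in Z and has label 0. If x is not masked, f(x) is determined by x and its label. Moreover, f₁(x) then lies outside [−g/4,−r]. Outside Z this follows from H₁ = ψ. In an active cell, (3) and r ≥ 6dε give f₁ > −r. The reference vector −**1** can be treated as an unmasked value.

Consider a comparison between two distinct points.

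- If neither is masked, both values are determined by the points and their labels.
- If both are masked, (4) and the injectivity of ζ show that objectives 2 and 3 order them in opposite ways. They are incomparable.
- If exactly one is masked, its objectives 2,…,d are given by (4). Its first objective lies in [−g/4,−r], and that of the other point is a known number outside this interval. The answer is again determined.

The algorithm can therefore be simulated by inspecting at most one cell per evaluation. By Lemmas 2 and 3, with cm evaluations and c small, its success probability is at most (1−δ)/2. Averaging over the seed and α, we obtain a fixed problem on which its success probability is less than 1−δ. ∎

This proof uses incomparability. Comparing the objectives separately, a remedy discussed in [1], removes that obstacle. The next theorem shows that the exponent of the speed-up still tends to zero as d grows, even under the density hypothesis.

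**Theorem 3 (comparisons of each objective).** *For n ≥ d ≥ 2,*

$$T_{\rm rank}(\mathcal F)=\Omega\big(\varepsilon^{-d(1-1/(n\theta))}\big).$$

*The bound holds already for the Lipschitz problems in ℱ that satisfy the density hypothesis, with a constant depending only on n and d.*

**Remark.** For d = 2 we have θ = d. Theorem 3 then matches Theorem 1 up to a constant if n = 2, and up to a logarithm if n > 2.

The idea is to compress a short interval in the scale of each objective, which changes no comparison. We shape the front so that this brings very little volume close to it.

**Proof.** Here we take K = b = 1 for every n, so that r = 6dε^{d/n}. Put

$$g=r^{1/\theta},\qquad \lambda=2r/g,\qquad \ell=\tfrac18\,g^{(k-1)/(d+k-2)}.$$

Then r = o(g) and g = o(ℓ). The definition of θ gives

$$g\,\ell^{d-2}=\Theta(\lambda),\qquad (g/\ell)^k=\Theta(\lambda). \tag{5}$$

*First step: a fixed problem.* Partition the objectives into k groups of size 2 or 3. Let S_j(y) be the sum of the coordinates of y in group j. Let v_j be the vector supported on this group with entries (1,−1) or (1,1,−2). Define

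$$\widetilde Y=\{y\le\tfrac12\mathbf 1:\ \min_i y_i\le-\ell\}\ \cup\ \{y\le\ell\mathbf 1:\ \min_jS_j(y)\le0\},\qquad Y=\widetilde Y\cap[-1,\tfrac12]^d,$$

and γ(y) = max{t : y + t**1** ∈ Ỹ}. The set Ỹ is closed downwards, so γ is 1-Lipschitz.

On [−1,1/2]^d, let R(y) = y if y ∈ Y, and R(y) = y + 2γ(y)**1** otherwise. In the second case |γ(y)| ≤ min_i y_i + ℓ, so R(y) ≥ −**1** and R(y) ∈ Y. The map y ↦ y + 2γ(y)**1** reflects each line parallel to **1**, and so preserves volume. Hence R is 3-Lipschitz and sends Lebesgue measure to a measure with density between 1 and 2 on Y.

Put z(x) = (ℓ/8) Σ_{j≤k} x_j v_j. Then ‖z(x)‖ ≤ ℓ/4 and γ(z(x)) = 0. Define G₀ on three slabs.

- For x_d ≤ 1/3, let G₀(x) = z(x) − x_d**1**.
- For x_d ≥ 2/3, map (x₁,…,x_d) onto [−1,1/2]^d by increasing affine maps of the coordinates, and then apply R.
- In between, interpolate linearly in x_d. The last objective is at most −1/4 on this slab.

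The map G₀ is O(1)-Lipschitz and has image Y. Its law is at least a constant multiple of Lebesgue measure on Y.

*Second step: the carrier.* Place m = Θ(gr^{-n}) cells in {g ≤ x_d ≤ 2g}. This number has the order claimed in the theorem. Let c be the centre of the active cell, and put z\* = z(c).

Let φ_i be the continuous increasing function that fixes −1, has slope λ on [z\*_i−3g, z\*_i+3g], and has slope 1 elsewhere. Let φ act coordinatewise. Take G = φ∘G₀, with anchor φ(z\*).

Condition (P1) is clear. On the active cell, the coordinates of z\*−G₀ lie in [g/2,3g], so those of φ(z\*)−G lie in [r,6r]. Since γ(z\*) = 0, this gives (P2).

As φ contracts volume, the law of G is at least a constant multiple of Lebesgue measure on φ(Y). All coordinates of z\* and of the Pareto points of Y are at least −ℓ. Their images under φ are therefore upper corners of cubes of side 1/2 contained in φ(Y). This gives (P3).

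*Third step: condition (A3).* Write y = G₀(x). Since (1/2,…,1/2,−ℓ) ∈ Y, on the middle slab we have

$$\operatorname{gap}_G(x)\ge\min\big\{\tfrac18,\ \min_{i<d}(\tfrac12-y_i)\big\}.$$

There y_i ≤ max{−1/4, −1+3x_i/2} for i < d. This slab thus contributes O(t) to μ{gap_G ≤ t}.

On the other slabs, we use gap_G(x) ≥ γ(y) − 6g. If t ≥ g, then gap_G(x) ≤ t implies γ(y) ≤ 7t. This event has measure O(t), because γ(y) = x_d on the first slab and y has bounded density on the last.

Now let t < g and gap_G(x) ≤ t. The point y⁺ = φ^{-1}(φ(y)+2t**1**) lies outside Ỹ. Call coordinate i *slow* if |y_i−z\*_i| ≤ 5g. The increment y⁺_i−y_i equals 2t if i is not slow. It is at most min{2t/λ, 8g} in all cases.

Consider the last slab. Slow coordinates cannot cross any of the levels −ℓ, ℓ, 1/2 when y is replaced by y⁺. The points y for which some coordinate crosses one of these levels therefore have volume O(t). For the remaining points, y ∈ Ỹ and y⁺ ∉ Ỹ force y ∈ [−ℓ,ℓ]^d and S_j(y) ≤ 0 < S_j(y⁺) for some j. Then either S_j(y) ≥ −6t, or group j has a slow coordinate and S_j(y) ≥ −6t/λ. By (5), these points have volume

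$$O\big(t+\ell^{d-2}g\,t/\lambda\big)=O(t).$$

Consider the first slab. Here x_d ≤ 7g and y⁺ ≤ ℓ**1**, so S_j(y⁺) > 0 for *every* j. Each group thus has a coordinate whose increment exceeds x_d. Either x_d ≤ 2t, or x_d ≤ 2t/λ and every group has a slow coordinate. In the latter case, (ℓ/8)|x_j−c_j| ≤ 12g for all j ≤ k. By (5), these points have measure

$$O\big(t+(g/\ell)^k\,t/\lambda\big)=O(t).$$

Thus G satisfies (A3), and f ∈ ℱ by Lemma 2.

*Fourth step: the density hypothesis.* Planting leaves the last slab unchanged, so the density bound on φ(Y) persists. Any other point φ(w) of the dominated region lies below p₁. Then w ≤ z\* + (2ε/λ)**1** and w ∉ Ỹ, so S_j(w) > 0 for all j. It follows that w ≥ z\* − (4ε/λ)**1**, and hence φ(w) ≥ p₁ − 6ε**1**. Lemma 2(ii) gives the density bound at such points.

*Fifth step: conclusion.* The functions φ_i are strictly increasing and fix −1. Until the active cell is visited, all comparisons therefore have the same answers as for G₀, which does not depend on that cell. With T evaluations, the cell is found with probability at most T/m. By Lemma 2(iv), success with probability 1−δ requires T ≥ (1−δ)m. ∎

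Simpler carriers give the bounds for algorithms that read the values.

**Theorem 4 (arbitrary algorithms).** *Let n ≥ d ≥ 2.*

*(i) T_val(ℱ) = Ω(M^{1-1/n}).*

*(ii) T_val(ℱ₀) = Ω(M). This holds already for the Lipschitz problems in ℱ₀ that satisfy the density hypothesis, with a constant depending only on n and d.*

**Proof.** Let v = (1,−1,0,…,0), and take the anchors z_a = rζ_a v. Both carriers below are independent of the labels. An evaluation therefore reveals at most one label, and Lemmas 2 and 3 give the bound Ω(m).

(i) Take G(x) = r x₂ v − (x₁/2)**1**, with m = Θ(r^{1-n}) cells in {4r ≤ x₁ ≤ 6r}. Here gap_G = x₁/2, and (P1), (P2) and (A3) are immediate. The anchors are values of G, which is a Lipschitz function of two variables. This gives (P3).

(ii) Let Y = {y ∈ [−1,1/2]^d : Σy_i ≤ 0}. For x₁ ≤ 1/3, map the first d variables affinely onto [−1,1/2]^d, and take the Euclidean projection onto Y. For x₁ ≥ 2/3, let G = −2r**1**. Interpolate linearly in between. Place m = Θ(r^{-n}) cells in {x₁ ≥ 2/3}.

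Conditions (P1) and (P2) are immediate. The image of G is the convex body Y, on which its law is at least a constant multiple of Lebesgue measure. This gives (P3). A point y ≤ p_a with Σy_i > 0 satisfies y ≥ p_a − 2dε**1**. By Lemma 2(ii), f satisfies the density hypothesis. ∎

It remains to prove the two lemmas.

**Lemma 2.** *For any carrier, the planted problem f has the following properties.*

*(i) It is O(1)-Lipschitz.*

*(ii) Its law is at least a constant multiple of Lebesgue measure on each box [p_a − 3dε**1**, p_a].*

*(iii) It satisfies (A2) with q = Ω(1). If G satisfies (A3) with Q = O(1), so does f.*

*(iv) Criterion (1) requires evaluating a point of each label 1,…,K.*

**Proof.** (i) The function τ is (2/r)-Lipschitz and vanishes on the boundary of the cell. The two maps interpolated in (3) are O(1)-Lipschitz and differ by O(r). This also shows that ‖f−G‖ = O(r).

(ii) On the central cube {‖x−c‖ ≤ r/2} of a cell with label a, f is uniformly distributed on the box. These b cubes have total volume br^n = Θ(ε^d).

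(iii) By (P2), gap_G ≥ r on the active cells. The Pareto points of G are therefore attained outside them, and remain values of f. On a cell with label a, we have f(c) = p_a and

$$f\le p_a-\varepsilon\xi. \tag{6}$$

Hence Γ_f ≥ Γ_G, and every Pareto point of f is either a Pareto point of G or some p_a.

Let z be an anchor or a Pareto point of G, and suppose ‖G(x)−z‖ ≤ t. Either f(x) = G(x), or x lies in an active cell and t ≥ gap_G(x) ≥ r. In both cases ‖f(x)−z‖ = O(t). So (P3) holds for f at z.

At p_a, the required estimate follows from (ii) when t ≤ 3dε. For larger t, the ball of radius t around p_a contains the ball of radius t/2 around z_a. This proves (A2).

Outside the active cells, gap_f ≥ gap_G. Inside them, (6) gives gap_f ≥ ε min_i ξ_i, so at most a fraction dt/ε of each cell has gap at most t. The active cells have total volume O(Kε^d) = O(ε). This proves the claim about (A3).

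(iv) Since p_a is a value of f, criterion (1) requires a point x with f(x) ≥ z_a + ε**1**. Label 0 is excluded by Γ_G(z_a) = 0. Any other label a′ ≠ a is excluded by (6) and (P2). ∎

**Lemma 3.** *Suppose m ≥ 4Kb. There is c = c(δ) > 0 such that, for small ε, an adaptive procedure inspecting at most cm cells finds all labels 1,…,K with probability at most (1−δ)/2.*

The condition on m holds in all the constructions above.

**Proof.** The labels are exchangeable. The labels seen in T distinct, adaptively chosen cells thus have the same law as those of T fixed cells. If K = b = 1, the probability is T/m.

Otherwise take T = ⌊m/4⌋. A given label is missed with probability

$$\pi=\prod_{i=0}^{b-1}\Big(1-\frac{T}{m-i}\Big)\ge2^{-b}\ge K^{-1/2}.$$

Two given labels are both missed with probability equal to the same product over 0 ≤ i < 2b, which is at most π². The number of missed labels therefore has mean Kπ and variance at most Kπ. By Chebyshev's inequality, it vanishes with probability at most K^{-1/2}, which tends to 0. ∎

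## 4 Discussion and conclusion

Let N_R be the cost of random search, take n = d, and ignore logarithms. The lower bound of [1] is N_R^{1-1/d}. On ℱ, the exact cost of dominance-based search is N_R^{1-1/d²}. For ten objectives the exponent moves from 0.9 to 0.99. It remains above 0.977 when the objectives are compared separately.

**Expensive fitness functions.** Our lower bounds count evaluations and allow any number of comparisons. If comparisons are charged as well, Theorem 1 loses only a logarithmic factor.

**Is the restriction to comparisons essential?** Teytaud conjectured that his conclusion extends to all offline algorithms under suitable assumptions. Theorem 4 provides such extensions. On ℱ₀ with n > d, no algorithm improves on random search by more than a constant factor. On ℱ the restriction does matter: for n = d, using dominance instead of values costs a factor Θ(ε^{-(1-1/d)}).

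**The density hypothesis.** The problems of Theorem 3 and Theorem 4(ii) satisfy it. Their images have non-empty interior, so no objective is redundant. The problems of Theorem 2 satisfy (A2) but not the density hypothesis, and d enters that proof through the exponent in (A2). For n = d, on the subclass of ℱ satisfying the density hypothesis, we prove only that the exponent lies between d−1/θ and d−1/d.

**Remaining gaps.** The exact exponent for rank-based algorithms is open for d ≥ 3. So is the logarithmic factor for dominance-based algorithms when d = 2 < n. All results are for fixed n and d, and we have not optimized the dependence of the constants on them.
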